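# Laws of the Iterated Logarithm for Regression Trees with Arbitrary Axis-Parallel Splitting Rules

Claude

*Autonomous unpublished manuscript*

Sharp almost sure bounds are given for the difference between the sample and population means in the leaf of a regression tree that contains an independent test point. Splits are parallel to the $d$ axes but may depend on the responses in any way. Suppose that the trees are nested, the response has more than two moments, and the minimum leaf size $k(n)$ grows regularly and exceeds a suitable power of $\log n$. If the features have a density, the difference is asymptotically at most $(2\log\log n/k(n))^{1/2}$ times the within-leaf standard deviation. This is also the best constant for trees that never see the responses. Without a density, the best constant has $2d$ in place of $2$. For light-tailed responses, the best constants for non-nested trees are found as well.

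## 1. INTRODUCTION AND SUMMARY

This paper determines how large the sampling error of a regression tree can be at a typical point when the same responses are used to choose the splits and to form the averages.

Let $(X,Y),(X_1,Y_1),\ldots$ be iid, with $X\in\mathbb R^d$, and let $h(x)=E\{Y\mid X=x\}$. At stage $n$ a tree partitions $\mathbb R^d$ into boxes. The estimate $\hat h_n(X)$ averages the $Y_i$, $i\le n$, in the box containing $X$, and $h_n(X)$ is the population mean in that box. Gordon and Olshen [9] proved that $\hat h_n(X)\to h(X)$ almost surely for nested partitions with shrinking boxes. They assumed that $E|Y|^p<\infty$ for some $p>1$, and that the box eventually holds $k(n)$ observations, where $k(n)/(n^{1/p}\log n)\to\infty$. They treated $h_n-h$ by martingale theory. For the sampling error $\hat h_n-h_n$ they used an inequality from [5] that is uniform over all boxes and makes no use of the tree.

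Later pointwise results mostly follow one of two routes. Uniform bounds allow response-dependent splits but give errors of order at least $(\log n/k)^{1/2}$; see Wager and Walther [15] and Bettinger, Portier, and Saumard [2, 3]. "Honest" trees avoid the difficulty by not splitting on the responses that they average; see Wager and Athey [14] and Bladt and Lemvig [4]. For nonadaptive kernel estimates, the iterated logarithm law is classical [10].

We show that, to first order, dependence on the responses costs nothing at a typical point. Suppose that $X$ has a density, the trees are nested and axis-parallel, the boxes shrink, and $E|Y|^p<\infty$ for some $p>2$. Suppose that the box of $X$ eventually holds at least $k(n)$ observations, where $k(n)$ is nondecreasing, $k(2n)=O(k(n))$, and $k(n)\ge(\log n)^\alpha$ with $\alpha>2/(p-2)$. Then, *whatever the splitting rule*,

$$\limsup_{n\to\infty}\Big(\frac{k(n)}{2\log\log n}\Big)^{1/2}|\hat h_n(X)-h_n(X)|\le \operatorname{Var}(Y\mid X)^{1/2}\quad\text{almost surely.}\tag{1.1}$$

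The constant cannot be lowered even for deterministic dyadic partitions.

Both the density and the nesting matter. For light-tailed responses, Theorem 3.1 gives the quantity $\ell(n)$ that replaces $\log\log n$, provided that $k(n)/\ell(n)\to\infty$ and the within-box variance replaces $\operatorname{Var}(Y\mid X)$.

| Distribution of $X$ | Nested, or regrown boundedly often per doubling of $n$ | Regrown at will |
|---|---|---|
| Bounded density on a cube | $\log\log n$ | $d\log\log n$ |
| Arbitrary, $d\ge2$ | $d\log\log n$ | $(d-1)\log(n/k(n))+\log\log n$ |

Section 6 shows that all four entries are attained when $k(n)=n^\theta$, $0<\theta<1$. The upper right entry is akin to Wichura's multiparameter law [17]. The left column is our main concern.

There is also a bound for a single tree. Assume light tails, a conditional variance bounded below, a density on a cube bounded above and below, and leaves of size comparable to $k$. The standardized error then exceeds $t$ with probability at most $t^{O(1)}e^{-t^2/2}$, uniformly in $n$, for $t$ between 2 and a small power of $k$ (Corollary 3.5).

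These results rest on a counting inequality, proved in Section 4. If each box contains a "bad" subbox with probability at most its measure, then even the worst tree has, on average, at most $44d$ times the total measure in bad leaves. A search over all trees is thereby reduced to a search for one subbox of one fixed box, which is carried out in Section 5.

We do not treat oblique splits or the term $h_n-h$. Olshen [13] showed that this term need not tend to 0 almost surely without nesting.

## 2. PRELIMINARIES

A *box* is a product of $d$ intervals (a basic box in [9]), and $|B|$ is its volume. A *tree partition* of a box results from finitely many successive splits of the form $x_l\le s$ or $x_l<s$. Its members are *leaves*.

The tree partitions $Q^{(n)}$ may depend measurably on the whole training sequence and on auxiliary randomization. The test point $X$, with distribution $F$, is independent of these. Let $B_n$ be the leaf of $Q^{(n)}$ containing $X$, and let $N_n$ count the $X_i\in B_n$, $i\le n$. Almost surely $F(B_n)>0$. Let $h_n$ and $\sigma_n^2$ be the mean and variance of $Y$ given $X\in B$, evaluated at $B=B_n$, and put $\Delta_n=|\hat h_n(X)-h_n|$.

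There is a *regrowth* at $n$ if $Q^{(n)}$ does not refine $Q^{(n-1)}$. The trees are *nested* if there are no regrowths. They are *seldom regrown* if, for some constant $J$, every interval $(m,2m]$ contains at most $J$ regrowths. Our light-tail condition is that, for some $b>0$,

$$E\{e^{|Y|/b}\mid X\}\le2\quad\text{almost surely.}\tag{2.1}$$

We may assume that $X$ lies in the unit cube $U$ and has continuous marginals. If $X$ has a density on $\mathbb R^d$, apply a smooth increasing change of each coordinate. In general, the randomized probability transform represents each coordinate of $X$ as a nondecreasing function of a uniform variable. Trees pull back to trees, and the quantities above are unchanged.

**2.2. LEMMA.** *Consider the boxes of a nested sequence of tree partitions.*

(i) *Any finitely many pairwise disjoint ones are leaves of a single tree partition.*

(ii) *If $\nu,\nu'$ are finite measures, the union of those with $\nu(B)\ge\lambda\nu'(B)$ has $\nu'$-measure at most $\nu(U)/\lambda$.*

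*Proof.* Applying the splits of $Q^{(n+1)}$ inside a leaf of $Q^{(n)}$ produces the leaves of $Q^{(n+1)}$ that it contains. So all the boxes are nodes of one tree, and pruning gives (i). For (ii), sum over the maximal such boxes, which are disjoint. ∎

A parameter $0<\varepsilon<1$ appears throughout. We write $K$ for large numbers of the form $K_0\varepsilon^{-\omega}$, and $c,\delta,\eta$ for small ones of the form $c_0\varepsilon^{\omega}$. Here $\omega$ and $c_0$ depend only on $d$, while $K_0$ may depend also on the number $M$ introduced below. Their values may change from line to line.

## 3. UNCONDITIONAL ALMOST SURE RATES

In this section we state the main result and deduce it from a maximal inequality.

**3.1. THEOREM.** *Let $k(n)$ be nondecreasing, with $1\le k(n)\le n$ and $k(2n)=O(k(n))$. Consider the following cases.*

(a) *Either $F$ has a density and the trees are nested, or $F$ has a bounded density on $U$ and the trees are seldom regrown. Put $\ell(n)=\log\log n$.*

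(b) *$F$ is arbitrary and the trees are seldom regrown. Put $\ell(n)=d\log\log n$.*

(c) *$F$ has a bounded density on $U$ and the trees are arbitrary. Put $\ell(n)=d\log\log n$.*

(d) *$F$ and the trees are arbitrary, and $d\ge2$. Put $\ell(n)=(d-1)\log(n/k(n))+\log\log n$.*

*Assume (2.1) and that $k(n)/\ell(n)\to\infty$. For nested trees in cases* (a) *and* (b), *one may assume instead that $E|Y|^p<\infty$ and that $k(n)\ge(\log n)^\alpha$ for large $n$, where $p>2$ and $\alpha>2/(p-2)$.*

*Put $u_n=\log\log(3N_n/k(n))$. Let $\kappa=d$ in case* (b), *and $\kappa=1$ otherwise. Then almost surely, as $n\to\infty$ through the values with $N_n\ge k(n)$,*

$$N_n^{1/2}\Delta_n\le(\sigma_n+o(1))\,\{2\ell(n)+2\kappa u_n\}^{1/2}.\tag{3.2}$$

The term $u_n$ is negligible if $N_n/k(n)$ is bounded by a power of $\log n$. In every case (3.2) implies

$$\Delta_n\le(\sigma_n+o(1))\{2\ell(n)/k(n)\}^{1/2},$$

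because $x^{-1}\log\log 3x$ is bounded for $x\ge1$. If the trees are nested and the diameter of $B_n\cap\operatorname{supp}F$ tends to 0 in probability, then [9, Lemma 3.13], applied to $Y$ and $Y^2$, gives $\sigma_n^2\to\operatorname{Var}(Y\mid X)$ almost surely. This yields (1.1).

The maximal inequality is formulated so as to apply to truncated responses. Let $\gamma\ge1$. Let $\mu$ be a measure with continuous marginals and $\mu(U)\le2$ such that, for all Borel sets $A$ and integers $q\ge3$,

$$E\{(1+Y^2)I_A(X)\}\le\mu(A),\qquad E\{|Y|^qI_A(X)\}\le q!\,\gamma^{q-2}\mu(A).\tag{3.3}$$

A box is *tame* if $\mu(B)\le2F(B)$. If $B_n$ is tame, then $|h_n|\le1$ and $\sigma_n\le1$. When $\mu$ has a density $f$, fix $M\ge1$ and put $G=\{f\le M\}$. A box is then *regular* if

$$|B|<M\mu(B)\quad\text{and}\quad\mu(B\setminus G)<\delta\mu(B).$$

**3.4. THEOREM.** *For suitable $K,c,\delta$ the following holds. Assume (3.3), and let $m\ge1$, $t\ge1$, and $\gamma^2t^2\le ck$. Call $n\in[m,2m]$ a failure if $B_n$ is tame, $k\le N_n\le2k$, and*

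$$F(B_n)>12k/m\quad\text{or}\quad N_n^{1/2}\Delta_n>(\sigma_n+\varepsilon)t.$$

*Let $\pi$ be the probability that there is a failure. When $\mu$ has a density, let $\pi'$ be the probability that there is a failure with $B_n$ regular. If there are at most $J$ regrowths in $(m,2m]$, then*

(a) $\pi'\le K(J+1)e^{-t^2/2}$;

(b) $\pi\le K(J+1)e^{-t^2/(2d)}$.

*With no restriction on regrowths,*

(c) $\pi'\le K(\log 2m)^{d-1}e^{-t^2/2}$, *provided that $f\le M$*;

(d) $\pi\le K(m/k)^{d-1+\varepsilon}e^{-t^2/2}$.

The proof of Theorem 3.4 occupies Sections 4 and 5.

*Proof of Theorem 3.1.* First assume (2.1), and rescale $Y$ so that $b=1/2$. Then (3.3) holds with $\mu=2F$ and $\gamma=1$, and every box is tame. For integers $j$ and $r\ge0$, take

$$m=2^j,\qquad k=2^rk(m),\qquad t^2=2(1+\varepsilon)\{\ell(m)+\kappa\log(r+2)\}.$$

For large $j$, Theorem 3.4 applies for all $r$. In each case its corresponding part gives a bound $O(\{j(r+2)\}^{-1-\varepsilon})$, which is summable. So almost surely only finitely many pairs $(j,r)$ produce a failure, where in (a) and (c) we count only failures at regular boxes.

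If $m\le n\le2m$ and $k\le N_n\le 2k$, with $N_n\ge k(n)$, then $\ell(m)=\ell(n)+O(1)$ and $\log(r+2)\le u_n+O(1)$. Since $\varepsilon$ is arbitrary, (3.2) follows once we show, in (a) and (c), that all $B_n$ are regular with probability tending to 1 as $M\to\infty$.

For nested trees, Lemma 2.2(ii) bounds the probability that some $B_n$ is irregular by $1/M+\mu(U\setminus G)/\delta$. This tends to 0, since $\delta$ does not depend on $M$.

For bounded $f$ we use the strong differentiation theorem [11]: for almost every $x$, $\mu(B)/|B|\to f(x)$ as boxes containing $x$ shrink to it. Thus, for $F$-almost every $x$, there is $\rho\in(0,1)$ such that $\mu(B)\ge f(x)|B|/2$ whenever $x\in B$ and the sides of $B$ are at most $\rho$. Contracting any box of $U$ that contains $x$ toward $x$ gives $\mu(B)\ge\rho^df(x)|B|/2$. All such boxes of positive volume are therefore regular for large $M$.

Now assume the moment condition and nesting. Given $\rho\in(0,1)$, rescale $Y$ so that $E|Y|^p\le\rho$. By Lemma 2.2(ii), outside an event of probability $\rho$, the mean of $|Y|^p$ in every $B_n$ is at most 1. We work outside this event. Put $\mu(A)=E\{(1+Y^2)I_A(X)\}$, so that every $B_n$ is tame.

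For each pair $(j,r)$, apply Theorem 3.4 to $YI_{\{|Y|\le\gamma\}}$, with this $\mu$ and with $\gamma=(ck)^{1/2}/t$. Note that $\gamma\to\infty$ with $j$, uniformly in $r$. Truncation changes $\sigma_n$ by at most $\gamma^{1-p/2}=o(1)$. It changes $N_n^{1/2}h_n$ by at most $(2k)^{1/2}\gamma^{1-p}=o(t)$.

It remains to show that truncation eventually does not change $\hat h_n(X)$. In the absence of a failure, $F(B_n)\le12k/m$. The boxes containing a given $X_i$ form a chain, so those of mass at most $12k/m$ have a union of mass at most $12k/m$. The probability that $X$ shares such a box with some $X_i$, $i\le2m$, for which $|Y_i|>\gamma$ is therefore at most

$$24k\,P(|Y|>\gamma)=O(k^{1-p/2}t^p).$$

This is summable over $(j,r)$, because $\alpha(p-2)/2>1$. Hence (3.2) holds with probability at least $1-\rho$. The assertion is invariant under rescaling, so we may let $\rho\to0$. ∎

**3.5. COROLLARY.** *Assume (2.1) and $\operatorname{Var}(Y\mid X)\ge\sigma_0^2>0$, and fix $R\ge1$. Put $\kappa=1$ if $F$ has a density on $U$ bounded away from $0$ and $\infty$, and $\kappa=d$ otherwise. For every $n$, every splitting rule, and $2\le t\le k^{1/\omega}$,*

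$$P\{N_n\ge k,\ \min(N_n,Rk)^{1/2}\Delta_n>\sigma_nt\}\le K_1t^{\omega}e^{-t^2/(2\kappa)}.$$

*Here $\omega$ depends only on $d$, and $K_1$ only on $d$, $b/\sigma_0$, $R$, and the density bounds, if any.*

*Proof.* Rescale so that $b=1/2$, and keep the tree fixed after time $m=n$. Under the density assumption, every box of positive volume is regular for a suitable $M$. Put $\varepsilon=t^{-2}$ and $t_0=t/(1+\varepsilon/\sigma_0)$. Then $(\sigma_n+\varepsilon)t_0\le\sigma_nt$ and $t_0^2\ge t^2-2/\sigma_0$. By enlarging $K_1$ we may assume $t_0\ge1$. Apply part (a) or (b) of Theorem 3.4 with $2^rk$ and $t_0\max(1,2^r/R)^{1/2}$, and sum over $r\ge0$. Both $K$ and $1/c$ are bounded by constant multiples of powers of $t$. ∎

When $\kappa=1$, an interval for $h_n(X)$ thus keeps its nominal coverage if a large normal quantile $z$, in the stated range, is increased by $O(z^{-1}\log z)$. Coverage here is averaged over $X$ and the training sample.

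## 4. COUNTING THE BAD LEAVES OF A TREE

Consider a marked Poisson process on $U=(0,1]^d$. In this section all boxes are products of intervals $(s,s']$ with rational endpoints. For each nonempty box $B$ let an event "$B$ is bad" be given, determined by the marked points in $B$. Let $\Gamma(C)$ be the supremum, over all tree partitions of the box $C$, of the number of bad leaves.

**4.1. THEOREM.** *Suppose that a finite measure $\nu$ satisfies*

$$P\{C\text{ contains a bad box}\}\le\nu(C)\quad\text{for every box }C.$$

*Then, for every box $C$ and every $m\ge1$,*

$$P\{\Gamma(C)\ge m\}\le(4d)^{m-1}\frac{\nu(C)^m}{m!}.\tag{4.2}$$

*Consequently $E\,\Gamma(U)\le44d\,\nu(U)$.*

The argument is in the spirit of the disjoint-occurrence inequality of van den Berg and Kesten [1], but for trees a stopping time suffices.

*Proof.* By monotone convergence we may confine all endpoints to a finite grid. Every subbox of $C$ is a leaf of some tree partition of $C$, so $\Gamma$ is increasing under inclusion. Define

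$$a_1=1,\qquad a_m=d\sum_{i=1}^{m-1}a_ia_{m-i}.$$

Then $a_m$ is $d^{m-1}$ times a Catalan number, and $a_m\le(4d)^{m-1}$. We prove by induction that $P\{\Gamma(C)\ge m\}\le a_m\nu(C)^m/m!$ for all $C$. The case $m=1$ is the hypothesis.

Suppose that a tree has $m\ge2$ bad leaves, and consider the split at their last common ancestor. It gives an axis $l$, a threshold $s$, and $1\le i<m$ for which

$$\Gamma(C_s^-)\ge i,\qquad\Gamma(C_s^+)\ge m-i,\tag{4.3}$$

where $C_s^-=C\cap\{x_l\le s\}$ and $C_s^+=C\cap\{x_l>s\}$.

Fix $l$ and $i$. Let $\zeta$ be the least grid value $s$ with $\Gamma(C_s^-)\ge i$. Put $V=\nu(C_\zeta^-)$, with $V=\infty$ if there is no such value. If (4.3) holds for some $s$, it holds for $s=\zeta$. The event $\{\zeta=s\}$ depends only on the points in $C_s^-$, so it is independent of $\Gamma(C_s^+)$. By induction, the probability that (4.3) holds for some $s$ is at most

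$$a_{m-i}\,E\frac{(\nu(C)-V)_+^{m-i}}{(m-i)!}
=a_{m-i}\int_0^{\nu(C)}P(V\le u)\frac{(\nu(C)-u)^{m-i-1}}{(m-i-1)!}\,du.$$

Applying the induction hypothesis to the largest $C_s^-$ of measure at most $u$ gives $P(V\le u)\le a_iu^i/i!$. The last display is therefore at most $a_ia_{m-i}\nu(C)^m/m!$. Summing over $l$ and $i$ completes the induction.

With $\beta=4ed\,\nu(U)$, (4.2) gives $P\{\Gamma(U)\ge m\}\le(\beta/m)^m$. Hence

$$E\,\Gamma(U)\le2\beta+\sum_{m>2\beta}\beta\,2^{1-m}\le4\beta\le44d\,\nu(U).\qquad∎$$

## 5. PROOF OF THE MAXIMAL INEQUALITY

Theorem 3.4 follows from Theorem 4.1 and three lemmas. We assume (3.3) throughout.

Let observation $i$ arrive at the $i$th time $\tau_i$ of an independent Poisson process of rate 1. The triples $(\tau_i,X_i,Y_i)$ form a Poisson process. For a function $g$ with $|g(x,y)|\le1+|y|$, put

$$S_s(g,A)=\sum_{\tau_i\le s}g(X_i,Y_i)I_A(X_i)-sE\{gI_A\},\qquad v(A)=E\{g^2I_A\}\le2\mu(A).$$

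By (3.3), $E\{|g|^qI_A\}\le4q!(2\gamma)^{q-2}\mu(A)$ for $q\ge3$. So, for $\gamma|\lambda|\le1/4$,

$$\log Ee^{\lambda S_T(g,A)}\le T\{\tfrac12\lambda^2v(A)+16\gamma|\lambda|^3\mu(A)\}\le5T\lambda^2\mu(A).\tag{5.1}$$

Fix $T,a>0$ and $t\ge1$ with $\gamma^2t^2\le cTa$. A box $B$ is *deviant* if $\mu(B)<a$ and

$$\sup_{s\le T}|S_s(g,B)|>tT^{1/2}\{v(B)^{1/2}+\varepsilon a^{1/2}\}.$$

It is *exceptional* if, in addition, either $\mu(B)>a/3$ or it receives at least $Ta/12$ points by time $T$.

The thresholds of a tree can be moved slightly to rational values without reassigning any of the finitely many points that arrive by time $T$. Since $\mu$ has continuous marginals, a small enough move keeps exceptional leaves exceptional and regular leaves regular. The restriction to rational boxes in Section 4 is therefore harmless.

**5.2. LEMMA.** *Suppose that $g(x,y)=0$ for $x$ outside a Borel set $D$. If $W$ is a box with $\mu(W\cap D)\le La$ and $L\ge1$, then*

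$$P\{W\text{ contains a deviant box}\}\le KL^{2d}e^{-(1+\eta)t^2/2}.$$

*Proof.* Put $\beta=\varepsilon^2/(10d\,4^{d+2})$. Divide each axis into at most $\lceil L/\beta\rceil$ intervals whose slabs meet $W\cap D$ in $\mu$-measure at most $\beta a$. Each side of a box $B\subset W$ meets a run of these intervals. Delete the first and last of each run, and let $A\subset B$ be the product of what remains. Let $H$ be the part of $W\cap D$ in the deleted slabs. Then

$$S_s(g,B)=S_s(g,A)+S_s(g,B\cap H),\qquad v(A)\le v(B),\qquad\mu(H)\le2d\beta a.$$

There are at most $KL^{2d}$ pairs $(A,H)$. Fix one with $\mu(A)<a$.

Put $w=v(A)^{1/2}+\varepsilon a^{1/2}/2$, so that $v(A)+\varepsilon^2a/4\le w^2\le4a$. Take $\lambda=t/(wT^{1/2})$. For small $c$ we have $32\gamma\lambda\le\varepsilon^2/8$, and the middle member of (5.1) is at most $(1-\varepsilon^2/32)t^2/2$. Doob's inequality gives

$$P\{\sup_{s\le T}|S_s(g,A)|>tT^{1/2}w\}\le2e^{-(1+\varepsilon^2/32)t^2/2}.$$

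For the remainder, put $Z(s,x)=S_s(g,H\cap(0,x])$. By inclusion–exclusion, $|S_s(g,B\cap H)|\le2^d\sup|Z|$. Now $Z(s,x)$ is obtained from $S_T(g,H)$ by $d+1$ successive conditional expectations, one for time and one for each coordinate. Jensen's inequality and $d+1$ applications of Doob's $L^2$ inequality, as in Cairoli [6], give

$$E\sup e^{\lambda Z}\le4^{d+1}Ee^{\lambda S_T(g,H)}.$$

Take $u=2^{-d-1}\varepsilon t(Ta)^{1/2}$ and $\lambda=\pm2t^2/u$. For small $c$, (5.1) applies, and its right side is at most $t^2$. Thus $P\{\sup|Z|>u\}\le2\cdot4^{d+1}e^{-t^2}$. A deviant box forces one of the two events just bounded. ∎

The next lemma places all small boxes inside a few *windows*. Part (i) is a standard dyadic approximation; compare [16]. Part (ii) uses random sampling in the manner of [7]. It also uses a theorem of Kaplan, Rubin, Sharir, and Verbin [12]: a set of $r$ points with distinct coordinates in a box of $\mathbb R^d$ determines $O((r+1)^d)$ maximal open subboxes free of the points.

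**5.3. LEMMA.** *Let $C$ be a box and $L\ge2$.*

(i) *If $|C|\le La$, there are at most $K_0L\log^{d-1}L$ boxes, each of volume at most $4^da$, such that every subbox of $C$ of volume at most $a$ lies in one of them. No point lies in more than $K_0\log^{d-1}L$ of them.*

(ii) *If $\mu(C)\le La$, there are at most $K_0L^d\log L$ boxes, each of $\mu$-measure at most $K_0a\log L$, such that every subbox of $C$ of $\mu$-measure at most $a$ lies in one of them.*

*Proof.* If $C$ itself has measure at most $a$, use $C$ alone.

For (i), rescale $C$ to the unit cube, so that $1/L\le a<1$, and enlarge the subbox to volume exactly $a$. Its side lengths lie in intervals $(2^{-i_l-1},2^{-i_l}]$, where

$$\log_2(1/a)-d<\textstyle\sum_l i_l\le\log_2(1/a).$$

There are $O(\log^{d-1}L)$ such vectors $(i_l)$. For each, use the products of the intervals $[r2^{-i_l},(r+2)2^{-i_l}]$, $0\le r<2^{i_l}$.

For (ii), cut $C$ along each axis into at most $\lceil L\rceil$ slabs of measure at most $a$. There are at most $L^{4d}$ boxes with faces on this grid. Each subbox of $C$ is approximated from inside and from outside by grid boxes, to within measure $2da$.

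Draw $j=\lceil K_1\log L\rceil$ independent Poisson samples on $C$ with intensity $\mu/a$. We require three properties:

- Each grid box of measure at most $(2d+1)a$ is missed by some sample.
- The interior of each grid box of measure at least $K_2a\log L$ is hit by every sample.
- No sample has more than $K_2L$ points.

The probabilities that they fail are at most

$$L^{4d}(1-e^{-2d-1})^j,\qquad jL^{4d-K_2},\qquad je^{(e-1-K_2)L}.$$

These sum to less than 1 if $K_1$, and then $K_2$, are large in terms of $d$. Fix samples with all three properties. As windows take the closures of the maximal empty boxes of each sample. The three properties give, respectively, the covering, the bound on measure, and, by [12], the bound on number. ∎

**5.4. LEMMA.** *Let $\Lambda$ be the supremum over tree partitions of $a$ times the number of exceptional leaves. When $\mu$ has a density, define $\Lambda'$ likewise for regular exceptional leaves. Then:*

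(a) $E\Lambda'\le Ke^{-t^2/2}$.

(b) $E\Lambda\le Ke^{-t^2/(2d)}$.

(c) *If $f\le M$, then $X$ lies in a regular exceptional box with probability at most $K\log^{d-1}(2+1/a)\,e^{-t^2/2}$.*

(d) *$X$ lies in an exceptional box with probability at most $K(1+1/a)^{d-1+\varepsilon}e^{-t^2/2}$.*

*Proof.* For (a) and (b) we check the hypothesis of Theorem 4.1. Suppose first that $\mu(C)\le a/100$. To contain an exceptional box, $C$ must receive at least $r=Ta/12\ge t^2$ points. The Poisson tail bound shows that this has probability at most

$$(12e\mu(C)/a)^r\le(12e\mu(C)/a)\,e^{1-r}\le K_0e^{-t^2}\mu(C)/a.$$

Now let $\mu(C)>a/100$. We use the fact that a probability bounded by $Kx^s$, with $K,s\ge1$, is also bounded by $Kx$.

For (b), put $L=200\mu(C)/a$. By Lemmas 5.2 and 5.3(ii), $C$ contains a deviant box with probability at most

$$KL^d(\log L)^{2d+1}e^{-(1+\eta)t^2/2}\le K\{Le^{-t^2/(2d)}\}^{d(1+\eta)}.$$

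That probability is therefore at most $KLe^{-t^2/(2d)}$. Apply Theorem 4.1 with $\nu=Ka^{-1}e^{-t^2/(2d)}\mu$.

For (a), put $L=200(\mu(C)+|C|)/a$ and $\delta=\varepsilon^2/(64d)$. Split $g$ as $gI_G+gI_{U\setminus G}$. On a regular deviant box, the second part has $v(B)<2\delta a$. By the triangle inequality, such a box is deviant in one of two senses:

- for $gI_G$, with parameters $t$ and $\varepsilon/2$;
- for $gI_{U\setminus G}$, with parameters $(2d)^{1/2}t$ and $\varepsilon/(32d)^{1/2}$.

The box has volume less than $Ma$. For the first alternative use Lemma 5.3(i) with $Ma$ in place of $a$. Its windows satisfy $\mu(W\cap G)\le4^dM^2a$, so Lemma 5.2 gives the bound

$$KL(\log L)^{d-1}e^{-(1+\eta)t^2/2}\le K\{Le^{-t^2/2}\}^{1+\eta}.$$

For the second, Lemma 5.2 with $W=C$ gives $K\{Le^{-t^2/2}\}^{2d}$. Both probabilities are therefore at most $KLe^{-t^2/2}$. Apply Theorem 4.1 with $\nu(C)=Ka^{-1}e^{-t^2/2}(\mu(C)+|C|)$.

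For (c) and (d), take windows for $C=U$. Since $X$ is independent of the sample, the probability in question is at most

$$\sum_WF(W)\,P\{W\text{ contains a deviant box}\}.$$

In (c), use Lemma 5.2 and the overlap bound of Lemma 5.3(i). In (d), use Lemma 5.3(ii) with $L=\max(2,2/a)$. Then $F(W)\le K_0L^{-1}\log L$, and the sum is at most $KL^{d-1}(\log L)^{2d+2}e^{-t^2/2}$. ∎

*Proof of Theorem 3.4.* We may assume $k\le2m$. It suffices to take $\varepsilon\le1/17$ and prove the theorem with $17\varepsilon$ in the definition of failure.

Cover $[m,2m]$ by $O(1/\varepsilon)$ intervals $[m',(1+\varepsilon)m']$ with $m\le m'\le2m$, and fix one. Put

$$T=(1+2\varepsilon)m',\qquad a=12k/T.$$

Outside an event of probability at most $2e^{-c_0\varepsilon^2m}\le2e^{-t^2}$, every $n$ in the interval satisfies $(1-3\varepsilon)T\le\tau_n\le T$.

We also exclude the events that some $B_n$ (some regular $B_n$, in (a) and (c)) is exceptional for one of the following choices:

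- $g=1$, with parameters $2^ra$ and $2^{r/2}t$, for $r=0,1,\ldots$;
- $g=y-z$, with parameters $a$ and $t$, for $z\in\varepsilon\mathbb Z\cap[-1,1]$.

In a run of nested partitions, the maximal exceptional boxes are leaves of one tree, by Lemma 2.2(i). Their union has $F$-measure at most $\Lambda$. The same holds for regular exceptional boxes and $\Lambda'$. In (a) and (b) there are at most $J+1$ runs. So in all four parts Lemma 5.4, summed over $r$ and $z$, bounds the excluded probability as required.

Suppose that no excluded event occurs. Let $B=B_n$ be tame, and regular in (a) and (c), with $k\le N_n\le2k$. If $2^{r-1}a\le\mu(B)<2^ra$ for some $r\ge1$, then $B$ is not deviant for the corresponding choice with $g=1$. Since $F(B)\ge2^{r-2}a$ and $\tau_n\ge T/2$,

$$N_n\ge\tau_nF(B)-2^{r+1}t(12k)^{1/2}\ge2^r(\tfrac32k-7tk^{1/2})>2k,$$

a contradiction. Hence $F(B)\le\mu(B)<a\le12k/m$.

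As $B$ holds at least $k=Ta/12$ points, it is not deviant for any of the choices with parameters $a,t$. In particular,

$$|S_{\tau_n}(1,B)|=|N_n-\tau_nF(B)|\le7tk^{1/2}\le\varepsilon k,$$

and so $TF(B)\le(1+8\varepsilon)N_n$. Choose $z$ within $\varepsilon$ of $h_n$. For $g=y-z$ we have $v(B)\le F(B)(\sigma_n+\varepsilon)^2$. Therefore

$$\begin{aligned}N_n\Delta_n&=|S_{\tau_n}(y-z,B)+(z-h_n)S_{\tau_n}(1,B)|\\
&\le t\{(TF(B))^{1/2}(\sigma_n+\varepsilon)+\varepsilon(12k)^{1/2}+7\varepsilon k^{1/2}\}\\
&\le tN_n^{1/2}(\sigma_n+17\varepsilon).\qquad∎\end{aligned}$$

## 6. THE FOUR CONSTANTS ARE ATTAINED

Let $Y$ be standard normal and independent of $X$, so that $h_n=0$ and $\sigma_n=1$. Write $Z_n=N_n^{1/2}\hat h_n(X)$.

**6.1. THEOREM.** *Let $k(n)=n^\theta$, with $0<\theta<1$, and let $\xi>1$. In each case of Theorem 3.1 there are a distribution $F$ and trees $Q^{(n)}$, depending only on the first $n$ observations, with the following property. Almost surely, along some random subsequence,*

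$$N_n/k(n)\to\xi\quad\text{and}\quad Z_n/\{2\ell(n)\}^{1/2}\to1.$$

*In* (a) *and* (b) *the trees are nested. In* (a) *and* (c) *they are deterministic and $F$ is uniform.*

*Proof.* By Theorem 3.1 only lower bounds are needed. Put $n(w)=\lceil(\xi/w)^{1/(1-\theta)}\rceil$. At time $n=n(w)$, a set of small mass $w$ expects about $\xi k(n)$ observations. Recall that if the probabilities of a sequence of events tend to 1, then almost surely infinitely many of the events occur.

*Cases* (a) *and* (c). For $i=(i_1,\ldots,i_d)$, let $Q_i$ be the grid with sides $2^{-i_l}$, and let $|i|=\sum_l i_l$. Put $n_j=n(2^{-j})$. In (a), use only the grids with $i_1=\cdots=i_d$, switching to $Q_i$ at time $n_{|i|}$. In (c), for each large $j$, run through all $Q_i$ with $|i|=j$ at the times $n_j,n_j+1,\ldots$.

Fix an integer $q$. Consider the grids used that have $J\le|i|\le2J$ and all entries divisible by $q$. Their number is of order $J$ in (a), and $J^d$ in (c). Given $X$ and the $X_i$, the values of $Z_n$ at their starting times are jointly normal and standardized. The correlation of two of them is the number of shared observations divided by the geometric mean of the two counts.

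Distinct boxes of one level overlap in at most the fraction $2^{-q}$ of their volume. Expected counts at distinct levels have ratio at least $(1+o(1))2^{q\theta/(1-\theta)}$. By Chernoff bounds, with probability tending to 1, all correlations are at most a number $\rho_q$ that tends to 0 as $q\to\infty$. Slepian's comparison with equicorrelated variables shows that, with probability tending to 1, the largest value is at least

$$(1-o(1))\{2(1-\rho_q)\ell(n_J)\}^{1/2}.$$

Since $\ell(n_{2J})\sim\ell(n_J)$ and $q$ is arbitrary, the assertion follows. This also settles (b) when $d=1$.

*A singular distribution.* Let $d\ge2$. We use a configuration of the kind that shows the bound of [12] to be sharp. With $l$ read modulo $d$, form $d$ chains of points

$$p_{l,s}=s\,e_l-(L+1-s)\,e_{l+1},\qquad s=1,\ldots,L.$$

A box $\prod_l[-\beta_l,\alpha_l]$, with all $\alpha_l,\beta_l>0$, contains $p_{l,s}$ exactly when $L+1-\beta_{l+1}\le s\le\alpha_l$. So a box with half-integer faces can pick out any prescribed run of consecutive points from each chain, simultaneously.

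Replace each point by a cube of side $1/2$ centered there, and scale the figure into $U$. Repeat inside each cube, using $L=L_j$ at level $j$. Let $F$ give each cube of level $j$ the mass $w_j=\prod_{i\le j}(dL_i)^{-1}$. Any set of sibling cubes can be separated by splits that cut none of them.

*Case* (b). Take $L_j=j$ and $n_j=n(dw_j)$. Then $\log\log n_j\sim\log j$ and $\sum_j n_{j-1}/n_j<\infty$. Call observation $i$ fresh at level $j$ if $n_{j-1}<i\le n_j$.

At time $n_j$, refine the partition so as to separate the cubes of level $j-1$. In each such cube, choose from each chain the child with the largest sum of fresh responses. Cut out a box holding just these $d$ children. The resulting trees are nested.

Almost surely, the total and fresh counts of all cubes of level $j$ are uniformly $(1+o(1))n_jw_j$. Given the $X_i$, the fresh sums are independent and normal. Let $A_j$ be the event that $X$ lies in a chosen child and that the $d$ chosen sums in its parent all exceed $(1-\varepsilon)(2n_jw_j\log j)^{1/2}$. Given the first $n_{j-1}$ observations and the parent cube of $X$, the probability of $A_j$ is $(1+o(1))/j$. By the conditional Borel–Cantelli lemma, infinitely many $A_j$ occur.

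The choice of children is independent of the older observations. The sum of their responses over the chosen box in the parent cube of $X$ thus has second moment $dn_{j-1}w_j$. Since $\sum_j n_{j-1}/n_j<\infty$, that sum is almost surely $o((n_jw_j)^{1/2})$. Consequently, infinitely often,

$$Z_{n_j}\ge(1-\varepsilon-o(1))\frac{d(2n_jw_j\log j)^{1/2}}{(dn_jw_j)^{1/2}}=(1-\varepsilon-o(1))(2d\log j)^{1/2}.$$

*Case* (d). Take $L_j=2^{j!}$ and $n_j=n((d-1)jw_j)$. Then $dL_j=o(n_j)$ and $\ell(n_j)\sim(d-1)\log L_j$.

In each cube of level $j-1$, mark off $\lfloor L_j/j\rfloor$ disjoint runs of length $j$ in each chain. Find the run of each chain with the largest sum of responses among the first $n_j$ observations. Assign one of the next $dL_j$ times to each position $(l,s)$. At that time regrow the tree, cutting from each cube the box that holds child $(l,s)$ and the best runs of the other $d-1$ chains.

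Consider the time $n$ assigned to the position of $X$. In probability, $N_n\sim(d-1)jn_jw_j$, and each best run has sum asymptotic to $(2jn_jw_j\log L_j)^{1/2}$. The remaining responses in the box played no part in the selection, and their sum is $O_P(N_n^{1/2})$. Hence $Z_n/\{2(d-1)\log L_j\}^{1/2}\to1$ in probability. ∎
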